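# The Exponential Price of Unknown Class Priors in Semi-Supervised Ordinal Regression AUC Optimization with Class-Wise Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary semi-supervised AUC optimization needs no class priors. We determine what unknown priors cost in its extension to $k\ge3$ ordered classes, when labeled instances are sampled class by class. We assume that one ranking function in the model is optimal for all $k-1$ binary subproblems, and that the priors are within a known factor $B$ of each other. For linear ranking functions in fixed dimension, we find the minimax AUC regret for every $k$ and all labeled and unlabeled sample sizes. The bounds match up to constants for $B\le2$, and up to a fixed power of $B$ in general.

For every fixed $B>1$, a sufficiently small regret $\varepsilon$ takes $\Theta(B^k/(k^4\varepsilon^2))$ labeled instances per class and as many unlabeled ones. With known priors, $O(1/(k\varepsilon^2))$ labeled instances per class suffice. The lower bound on labeled data holds for arbitrary learners, even in threshold models with an unknown link and a known marginal. The lower bound on unlabeled data holds for learners that return a linear function, even with infinitely many labels. The upper bound is attained by pooling the classes with geometric weights.

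## 1 Introduction

Ordinal regression (OR) predicts one of $k$ ordered labels by thresholding a ranking function. A standard measure of this function is its average AUC over the $k-1$ ways of splitting the classes into a lower and an upper group (Waegeman, De Baets, and Boullart 2008). Since ordinal labels are expensive, one would like to use unlabeled instances when optimizing this measure.

For two classes, Xie and Li (2018) showed how to do so without a cluster assumption and without the class prior. Shi et al. (2020) applied their identity to each of the $k-1$ splits. They obtained a semi-supervised OR objective and an algorithm, QS³ORAO, with an $O(1/t)$ convergence guarantee to its minimizer. In their formulation, each labeled set is drawn from a class-conditional distribution, and the algorithm receives no priors.

However, each side of a split is a mixture of classes, weighted by the priors. Merging the labeled sets gives the right mixture if their sizes are proportional to the priors. This is approximately true when the instances to be labeled are drawn at random, as in the experiments of Shi et al. It is not true in case-control studies, or whenever a quota of examples is collected for each grade. In that situation the limit of their objective can rank the data backwards (Section 6).

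It is then natural to ask whether a better objective would recover the prior-free guarantee of the binary case. We show that consistency can be recovered, but only at a cost exponential in $k$, and we identify this cost. Table 1 compares the result with earlier ones.

**Table 1:** Representative results for class-wise or response-dependent sampling.

| Reference | Labels | Priors | Main condition | Result |
|---|---|---|---|---|
| Xie and Li (2018) | Binary | Unknown | None | Unbiased AUC risk |
| Hirose et al. (2026) | Multiclass | Known | Linear risk rewriting | Minimum variance |
| Lipton et al. (2018) | Multiclass | Estimated | Invertible confusion matrix | Error bound for the priors |
| Chen et al. (2014) | Continuous | Unknown | Log-concave noise | Root-$n$ rank estimator |
| This paper | Ordinal | Within a factor $B$ | Common optimal ranking | Minimax rate (linear, fixed dimension) |

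**Contributions.** Under the two assumptions stated in the abstract, we prove the following.

1. We give a regret bound for every class of ranking functions whose level sets have finite VC dimension. The method does not estimate the priors, which need not be identifiable.
2. We prove matching lower bounds for linear functions in fixed dimension, separately for labeled and unlabeled data. In particular, for $B>1$, no learner that returns a linear function is consistent without unlabeled data.
3. We show that a bound on the priors is needed. Without it, the minimax regret for linear functions on the real line tends to exactly $(k-2)/(2(k-1))$.

## 2 Related Works

### 2.1 Semi-Supervised AUC Optimization

Sakai, Niu, and Sugiyama (2018) rewrote the binary AUC risk using unlabeled data and a known prior. Xie and Li (2018) removed the prior, and Xie et al. (2024) extended this to other forms of weak supervision. For more classes, the risk estimators of Tsuchiya et al. (2019) and of Hirose, Irobe, and Kanamori (2026) use the priors as coefficients.

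Our objective is a weighted sum of mean ranks, as in the estimators of Cavanagh and Sherman (1998), with the ranks computed among unlabeled instances. What is new is the choice of weights and the proof that no learner has a better rate.

### 2.2 Unknown Class Priors

Label shift methods estimate the priors from unlabeled data under an invertibility condition (Lipton, Wang, and Smola 2018). Maity, Sun, and Banerjee (2020) gave minimax rates for the binary case. We assume no such condition.

Another approach assumes a likelihood-ratio ordering, which survives any reweighting of the classes. It underlies the theory of multipartite ranking of Clémençon, Robbiano, and Vayatis (2013). Closest to our question, Chen et al. (2014) showed that maximum rank correlation remains valid under unknown response-biased sampling, in transformation models with log-concave noise. With general noise, a threshold model gives only a stochastic ordering, which reweighting can destroy. Our lower bound on labeled data measures how hard it is to recover this ordering.

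## 3 Preliminaries

### 3.1 Ordinal Regression AUC

Let $k\ge3$. Class $i$ has prior $\theta_i>0$ and distribution $P_i$ on $\mathbb R^d$, and the marginal is $P=\sum_i\theta_iP_i$. For $1\le j<k$, put $\pi_j=\sum_{i>j}\theta_i$ and

$$P_+^j=\frac1{\pi_j}\sum_{i>j}\theta_iP_i,\qquad P_-^j=\frac1{1-\pi_j}\sum_{i\le j}\theta_iP_i .$$

For a ranking function $f$ and finite signed measures $\mu,\nu$, define the skew-symmetric form

$$\langle\mu,\nu\rangle_f=\frac12\iint\operatorname{sign}(f(x)-f(x'))\,d\mu(x)\,d\nu(x').$$

The AUC of the $j$-th subproblem and the overall AUC are

$$\mathrm{AUC}_j(f)=\frac12+\langle P_+^j,P_-^j\rangle_f,\qquad \mathrm{AUC}(f)=\frac1{k-1}\sum_{j=1}^{k-1}\mathrm{AUC}_j(f).$$

A problem is a *threshold model* with ranking function $f^*$ if $\Pr(y\le j\mid x)=\Psi(b_j-f^*(x))$ for some thresholds $b_1<\dots<b_{k-1}$ and some continuous, strictly increasing distribution function $\Psi$, called the link.

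### 3.2 Class-Wise Sampling

The learner receives $n\ge1$ instances from each $P_i$ and $n_u\ge0$ instances from $P$, all independent. We write $\hat P_i$ and $\hat P$ for the empirical distributions. Merging the labeled sets gives the uniformly pooled AUC

$$\hat U(f)=\frac12+\frac1{k-1}\sum_{j=1}^{k-1}\Big\langle\frac1{k-j}\sum_{i>j}\hat P_i,\ \frac1j\sum_{i\le j}\hat P_i\Big\rangle_f .$$

The supervised term in the zero-one objective of Shi et al. is $1-\hat U(f)$.

### 3.3 Notation

Let $B\ge1$ be a bound on the ratios of the priors. Put

$$\delta=1-\frac1B,\qquad m=\lfloor k/2\rfloor,\qquad w=\min\{k,1/\delta\},\qquad N=\min\{nw,n_u\},$$

$$\Lambda(M)=\frac w{k^2}\,\ln^2\!\bigg(1+\Big(\frac{w^2B^k}{M}\Big)^{1/4}\bigg),$$

where $1/0=\infty$. We write $a\wedge b=\min\{a,b\}$. The notation $a\lesssim b$ means $a\le CB^Cb$ for an absolute constant $C$. For $B\le2$, it therefore hides only an absolute constant. All suprema are assumed measurable.

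## 4 Geometric Pooling Method

### 4.1 Comparing Each Class with the Unlabeled Data

Let $A_i(f)=\langle P_i,P\rangle_f\in[-\frac12,\frac12]$. Its estimate $\hat A_i(f)=\langle\hat P_i,\hat P\rangle_f$ is unbiased and involves no priors. Since $P=\pi_jP_+^j+(1-\pi_j)P_-^j$, skew symmetry gives $\sum_i\theta_iA_i(f)=0$ and

$$\mathrm{AUC}_j(f)-\frac12=\frac{\sum_{i>j}\theta_iA_i(f)}{\pi_j(1-\pi_j)}=-\frac{\sum_{i\le j}\theta_iA_i(f)}{\pi_j(1-\pi_j)}.\tag{1}$$

This is the identity of Xie and Li, written class by class. With $\eta_j(x)=\Pr(y>j\mid x)$, we also have

$$\sum_{i>j}\theta_iA_i(f)=\frac14\iint\operatorname{sign}(f(x)-f(x'))\,(\eta_j(x)-\eta_j(x'))\,dP\,dP.\tag{2}$$

Hence, in a threshold model, $f^*$ maximizes every $\mathrm{AUC}_j$ over all functions.

### 4.2 Geometric Weights

By (1), the AUC is linear in the $A_i$, with unknown coefficients. We replace these by coefficients that are safe for all admissible priors. For an integer $0\le J\le m$ and $1\le i\le j\le m$, let

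$$a_{ji}=\begin{cases}B^{(j\wedge J)-i+1},& i\le J,\\ 1,& i>J,\end{cases}\qquad c=\frac2{k-1}\sum_{j=1}^m\frac1j\sum_{i=1}^ja_{ji}(\mathbf e_{k+1-i}-\mathbf e_i),$$

where $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^k$. The objective and its estimate are

$$G_J(f)=\sum_ic_iA_i(f),\qquad\hat G_J(f)=\sum_ic_i\hat A_i(f).$$

When $J=m$, the magnitudes $|c_i|$ grow by a factor of at least $B$ with each step away from the middle. Thus $c_i/\theta_i$ is nondecreasing in $i$ for every admissible prior. A smaller $J$ reduces the variance and introduces a bias.

### 4.3 Algorithm

**Algorithm 1: Geometric pooling**

**Input:** the samples, the bound $B$, and a function class $\mathcal F$.

1. Set $\zeta=w/\sqrt N$.
2. If $\Lambda(N)\ge\delta$ or $\zeta B^{m/2}>1$, return a maximizer of $\hat U$ over $\mathcal F$.
3. Otherwise, let $J$ be the largest integer with $J\le m$ and $\zeta B^J\le1$. Return a maximizer of $\hat G_J$ over $\mathcal F$.

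Both objectives take finitely many values, so the maximizers exist. Our guarantees are statistical, and we do not claim that these maximizers can be computed efficiently.

## 5 Minimax Analysis

In this section we bound the regret of Algorithm 1 and show that the bound cannot be improved. The proofs are in the Appendix. We use three assumptions.

**Assumption 1 (Common ranking).** Some $f^*\in\mathcal F$ maximizes each of $\mathrm{AUC}_1,\dots,\mathrm{AUC}_{k-1}$ over $\mathcal F$.

**Assumption 2 (Bound of priors).** $\max_i\theta_i\le B\min_i\theta_i$.

**Assumption 3 (Bound of complexity).** The sets $\{f>b\}$ and $\{f\ge b\}$, with $f\in\mathcal F$ and $b\in\mathbb R$, form a class of VC dimension at most $V$, where $V\ge1$.

For linear functions, $V=d+1$, and Assumption 1 says that no AUC is lost by making the $k-1$ hyperplanes parallel. Every threshold model with $f^*\in\mathcal F$ satisfies Assumption 1. The *regret* of $f$ is $\mathcal E(f)=\mathrm{AUC}(f^*)-\mathrm{AUC}(f)$.

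### 5.1 Upper Bound

The regret has two sources, the unknown priors and the random data.

**Lemma 1 (Error due to unknown priors).** Under Assumptions 1 and 2, for every $f\in\mathcal F$ and $0\le J\le m$,

$$\mathcal E(f)\le G_J(f^*)-G_J(f)+\frac{4(B-1)(m-J)^2}{(k-1)m}.$$

**Lemma 2 (Error due to sampling).** Under Assumption 3, for every fixed $c\in\mathbb R^k$ and $n_u\ge1$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ic_i(\hat A_i(f)-A_i(f))\Big|\le C\sqrt V\Big(\frac{\|c\|_2}{\sqrt n}+\frac{\|c\|_1}{\sqrt{n_u}}\Big).$$

Under Assumptions 2 and 3, $\mathbb E\sup_{f\in\mathcal F}|\hat U(f)-\mathrm{AUC}(f)|\le2\delta+C\sqrt{V/(nk)}$. In both bounds, $C$ is an absolute constant.

**Theorem 1 (Upper bound).** Under Assumptions 1–3, the output $\hat f$ of Algorithm 1 satisfies $\mathbb E\,\mathcal E(\hat f)\lesssim\sqrt V\rho$, where

$$\rho=\frac1{\sqrt{nk}}+\min\{\delta,\Lambda(N)\}.$$

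The same weights also give a convex objective. It has the form of least-squares density-ratio fitting (Kanamori, Hido, and Sugiyama 2009), and it admits unbiased stochastic gradients without the priors.

**Proposition 1 (Convex surrogate).** Take $J=m$ and $\mathcal L(f)=\int f^2dP-2\sum_ic_i\int f\,dP_i$. In every threshold model satisfying Assumption 2, every $f\in L^2(P)$ has

$$\mathcal E(f)\le\Big(\mathcal L(f)-\min_{L^2(P)}\mathcal L\Big)^{1/2}.$$

### 5.2 Lower Bounds

The lower bounds use two priors that alternate in opposite phase. Call class $i$ *odd* if $\min\{i,k+1-i\}$ is odd, and *even* otherwise. Let $t_i^+$ equal $B$ on odd classes and $1$ on even classes. Let $t_i^-$ equal $1$ on odd classes and $B$ on even classes. Call $z\in\mathbb R^k$ *antisymmetric* if $z_{k+1-i}=-z_i$ for all $i$.

**Lemma 3 (Amplification).** Let $B>1$, $M\ge0$ and $\sigma=\min\{\delta,M^{-1/2}\}$. There are antisymmetric vectors $v,z\in[-1,1]^k$, with $\|v\|_2^2\le2w$, such that for both signs the sums

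$$S_j^\pm=\sum_{i\le j}t_i^\pm(\sigma v_i\pm z_i),\qquad1\le j<k,$$

are positive and satisfy $\sum_jS_j^\pm\gtrsim k^2\min\{\delta,\Lambda(M)\}$.

By (1), positive partial sums mean that one ranking wins all $k-1$ subproblems. So the nearly equal vectors $z+\sigma v$ and $z-\sigma v$ can describe two problems with opposite optimal rankings. We hide their difference first in the labeled data and then in the unlabeled data.

**Theorem 2 (Labeled data).** For every learner, which may return any function, there is a threshold model with linear $f^*$ that satisfies Assumption 2 and on which

$$\mathbb E\,\mathcal E(\hat f)\gtrsim\frac1{\sqrt{nk}}+\min\{\delta,\Lambda(nw)\}.$$

This holds even if $P$ is known to be uniform on two given points.

**Theorem 3 (Unlabeled data).** Let $\mathcal F$ be the class of linear functions on $\mathbb R^d$, $d\ge1$. For every learner with output in $\mathcal F$, there is a problem on four points that satisfies Assumptions 1 and 2 and on which

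$$\mathbb E\,\mathcal E(\hat f)\gtrsim\min\{\delta,\Lambda(n_u)\}.$$

This holds even if $P_1,\dots,P_k$ are known exactly.

Since $\Lambda$ is decreasing, Theorems 1–3 together give our main result.

**Theorem 4 (Minimax rate).** Let $\mathcal F$ be the class of linear functions on $\mathbb R^d$. For all $k\ge3$, $B\ge1$, $n\ge1$ and $n_u\ge0$,

$$\rho\ \lesssim\ \inf_{\hat f}\ \sup\ \mathbb E\,\mathcal E(\hat f)\ \lesssim\ \sqrt d\,\rho .$$

The infimum is over learners with output in $\mathcal F$, and the supremum is over problems satisfying Assumptions 1 and 2.

In the following remarks, $d$ is fixed.

**Remark 1.** Fix $B>1$. If $\min\{n,n_u\}=B^{\beta k}$ with fixed $0\le\beta<1$, the minimax regret remains of order $(1-\beta)^2$ as $k\to\infty$. For $\varepsilon$ below a small multiple of $k^{-2}$, regret $\varepsilon$ is achievable exactly when $\min\{n,n_u\}$ reaches the order $B^k/(k^4\varepsilon^2)$. If the priors were known, pooling with the true weights would remove the term $2\delta$ in Lemma 2 and give regret $O(1/\sqrt{nk})$.

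**Remark 2.** If $\delta\le1/k$, the rate is $1/\sqrt{nk}+\min\{\delta,1/\sqrt{n_u}\}$. With $n_u\ge nk$, priors that are equal up to relative error $1/k$ are therefore as good as exactly equal priors, however small the target regret. The exponential cost begins when $\delta k$ becomes large.

**Remark 3.** If $n_u=0$, the rate is $\delta+1/\sqrt{nk}$, which does not tend to zero when $B>1$. Unlabeled data are thus necessary for consistency, although no cluster assumption is made. For $k=3$, the class distributions in the proof are nontransitive dice (Steinhaus and Trybuła 1959). Theorem 3 uses the full generality of Assumption 1, and we do not claim it for threshold models.

### 5.3 Unrestricted Priors

**Theorem 5 (No bound on the priors).** Let $\mathcal F$ be the class of linear functions on $\mathbb R$, and impose only Assumption 1. For all $n$ and $n_u$, the minimax regret is at least

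$$\frac{k-2}{2(k-1)},$$

even over threshold models. It converges to this value as $\min\{n,n_u\}\to\infty$.

**Remark 4.** A constant function has regret at most $1/2$. With five classes and unrestricted priors, no finite amount of class-wise and unlabeled data lowers the worst case below $3/8$.

## 6 A Four-Class Example

A small example shows that uniform pooling can fail. Let $x\in\{-1,1\}$, $\theta=(5,1,1,5)/12$, and

$$\big(P_i(x=1)\big)_{i=1}^4=(0.4,\ 0.9,\ 0.1,\ 0.6).$$

The three differences $P_+^j(x=1)-P_-^j(x=1)$ are $6/35$, $1/30$ and $6/35$. Hence $f^*(x)=x$ is optimal in every subproblem, and by Lemma 4 in the Appendix this is a threshold model. Under uniform pooling, the differences become $2/15$, $-3/10$ and $2/15$, whose sum is $-1/30$.

Now take the objective of Shi et al. with the loss $(1-f(x)+f(x'))^2$, equal class sizes and infinitely many samples. Put $D=f(1)-f(-1)$. The risk between distributions $\mu$ and $\nu$ has linear term $-2D(\mu(x=1)-\nu(x=1))$. The unlabeled distribution therefore cancels from the linear term of the objective. For any trade-off parameters in $[0,1]$, the objective equals

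$$\text{const}+\frac D{45}+C'D^2+\frac\lambda2\|f\|_{\mathcal H}^2,\qquad C'\ge0.$$

For the Gaussian kernel and every $\lambda>0$, its minimizer has $D<0$. This minimizer has AUC below $1/2$ in all three subproblems.

## 7 Conclusion

We determined how far prior-free semi-supervised AUC optimization extends to ordinal regression under class-wise sampling. With a common optimal ranking and priors within a factor $B$, geometric pooling is consistent. For linear functions in fixed dimension and fixed $B>1$, its sample cost of order $B^k/(k^4\varepsilon^2)$ is optimal for both kinds of data. Our bounds leave a factor $\sqrt d$ open. The hard threshold models use alternating priors and specially constructed links, so it would be useful to know which conditions weaker than log-concavity give a cost polynomial in $k$.

## Appendix A: Detailed Proof of the Upper Bound

We use $m\ge k/3$ and the following elementary inequalities, valid for $B>1$:

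$$\delta\le\ln B\le B-1=B\delta,\qquad B^{1/\delta}\le eB,\qquad\sum_{i=1}^lB^i\le B^l\min\{l,1/\delta\}.\tag{3}$$

Put $t_i=\theta_i/\min_l\theta_l\in[1,B]$ and $T_j=\sum_{i\le j}t_i$. For any two functions $f,g$, let $u_i=A_i(f)-A_i(g)\in[-1,1]$ and $S_j=\sum_{i\le j}t_iu_i$. Then $S_0=S_k=0$, and (1) gives

$$\mathrm{AUC}_j(g)-\mathrm{AUC}_j(f)=\omega_jS_j,\qquad\frac4{Bk}\le\omega_j=\frac1{T_j}+\frac1{T_k-T_j}\le\frac2{j\wedge(k-j)}.\tag{4}$$

### A.1 Proof of Lemma 1

Take $g=f^*$ in (4). Assumption 1 gives $S_i\ge0$ for all $i$. Therefore $u_i=(S_i-S_{i-1})/t_i\ge S_i/B-S_{i-1}$, that is,

$$S_i\le B(S_{i-1}+u_i).$$

Since $|u_i|\le1$, we also have $S_i\le S_{i-1}+u_i+(B-1)$. Use the first inequality for $i\le J$ and the second for $i>J$. For $j\le m$, this gives

$$S_j\le\sum_{i\le j}a_{ji}u_i+(B-1)(j-J)_+ .$$

Because $S_k=0$, we have $S_{k-j}=\sum_{i\le j}t_{k+1-i}(-u_{k+1-i})$. The same argument then gives

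$$S_{k-j}\le-\sum_{i\le j}a_{ji}u_{k+1-i}+(B-1)(j-J)_+ .$$

By (4) and these two bounds,

$$\mathcal E(f)\le\frac2{k-1}\sum_{j\le m}\frac{S_j+S_{k-j}}j\le G_J(f^*)-G_J(f)+\frac{4(B-1)}{k-1}\sum_{J<j\le m}\frac{j-J}j .$$

Each of the last $m-J$ terms is at most $(m-J)/m$. ∎

### A.2 Proof of Lemma 2

Let $\|\mu\|$ be the supremum of $|\mu(E)|$ over the sets $E$ in Assumption 3. If $\mu$ has total mass zero, then $\int\operatorname{sign}(f-b)\,d\mu=\mu(f>b)+\mu(f\ge b)$. Hence

$$|\langle\mu,\nu\rangle_f|=|\langle\nu,\mu\rangle_f|\le\|\mu\|\,|\nu|(\mathbb R^d).\tag{5}$$

We use the standard VC inequality. For independent $X_l$ and real numbers $\alpha_l$,

$$\mathbb E\sup_E\Big|\sum_l\alpha_l\big(\mathbf 1\{X_l\in E\}-\Pr(X_l\in E)\big)\Big|\le C\sqrt V\|\alpha\|_2.\tag{6}$$

It follows from symmetrization, Dudley's entropy integral, and the VC covering bound for the measure with masses proportional to $\alpha_l^2$ (van der Vaart and Wellner 1996, Sections 2.2, 2.3 and 2.6).

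For the first claim, apply (5) and (6) to

$$\sum_ic_i(\hat A_i-A_i)=\Big\langle\sum_ic_i(\hat P_i-P_i),\hat P\Big\rangle_f+\Big\langle\sum_ic_iP_i,\hat P-P\Big\rangle_f .$$

For the second claim, let $Q_\pm^j$ be the uniform mixtures of the classes on the two sides of split $j$, and let $\hat Q_\pm^j$ be their empirical versions. Assumption 2 gives $P_\pm^j\ge Q_\pm^j/B$, so $\|P_\pm^j-Q_\pm^j\|\le\delta$. By (5), the error in split $j$ is at most $\|\hat Q_+^j-P_+^j\|+\|\hat Q_-^j-P_-^j\|$ for every $f\in\mathcal F$. By (6), the expectation of this quantity is at most

$$2\delta+C\sqrt{V/n}\,\big(j^{-1/2}+(k-j)^{-1/2}\big).$$

Averaging over $j$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Put $\xi=\zeta B^{k/2}$ and $L=\ln(1+\sqrt\xi)$, so that $\Lambda(N)=wL^2/k^2$.

**The algorithm returns in step 2.** By Lemma 2, the expected regret is at most $4\delta+2C\sqrt{V/(nk)}$. It suffices to show $\delta\lesssim\Lambda(N)$, and we only need to treat the case $\zeta B^{m/2}>1$. There $\xi>B^{m/2}$, so

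$$L\ge\max\{\ln2,\ \delta m/4\}\gtrsim1+\delta k.$$

Thus $\Lambda(N)\gtrsim w(1+\delta k)^2/k^2$. This is at least $\delta$ both when $w=1/\delta$ and when $w=k\le1/\delta$.

**The algorithm returns in step 3.** Now $\Lambda(N)<\delta$ and $J\ge\lfloor m/2\rfloor$. By (3),

$$1\le B^{m/4}\le B^{J+1}e^{-\delta k/12}\lesssim B^J\min\{1,(\delta k)^{-2}\}=B^J(w/k)^2.\tag{7}$$

Again by (3), the vectors $a_j=(a_{ji})_{i\le j}$ satisfy

$$\|a_j\|_1\le j+B^{j\wedge J}(j\wedge w),\qquad\|a_j\|_2\le\sqrt j+B^{j\wedge J}\sqrt{j\wedge w}.$$

Moreover, $\|c\|_p\le\frac4{k-1}\sum_{j\le m}\|a_j\|_p/j$ for $p=1,2$. The definition of $N$ gives $n^{-1/2}\le\zeta/\sqrt w$ and $n_u^{-1/2}\le\zeta/w$. Hence

$$\frac{\|c\|_2}{\sqrt n}+\frac{\|c\|_1}{\sqrt{n_u}}\lesssim\frac1{\sqrt{nk}}+\frac\zeta w+\frac\zeta k\sum_{j\le m}\frac{B^{j\wedge J}}j\sqrt{\frac{j\wedge w}w}.$$

In the sum, the terms with $j\le m/4$ contribute at most $2B^{m/4}\sqrt{k/w}\lesssim B^Jw/k$, by (7). The other terms contribute at most $(4/m)B^J(w+m-J)$, by (3). Also, (7) gives $\zeta/w\lesssim\zeta B^Jw/k^2$.

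Since $G_J(f^*)-G_J(\hat f)\le2\sup_f|\hat G_J(f)-G_J(f)|$, Lemmas 1 and 2 yield

$$\mathbb E\,\mathcal E(\hat f)\lesssim\sqrt V\Big(\frac1{\sqrt{nk}}+\frac{R}{k^2}\Big),\qquad R=\zeta B^J(w+m-J)+\delta(m-J)^2 .$$

It remains to show $R\lesssim wL^2$.

If $J=m$, then $\zeta B^m\le\xi\le\sqrt B$. Since $L\ge\sqrt\xi/(1+\sqrt\xi)$, we get $R\le w\xi\lesssim wL^2$.

If $J<m$, then $\zeta B^{J+1}>1$, so $\xi>B^{m-J-1}\ge1$. This gives $L\ge\ln2$ and $\delta(m-J-1)\le2L$. Together with $m-J\le k$, it follows that $m-J\lesssim wL$. Using $\zeta B^J\le1$ and $\delta w\le1$, we obtain $R\lesssim wL+\delta w^2L^2\lesssim wL^2$. ∎

### A.4 Proof of Proposition 1

We use the usual plug-in argument for ranking (Clémençon, Lugosi, and Vayatis 2008). The function $g=\sum_ic_i\,dP_i/dP$ is bounded, and $\mathcal L(f)-\min\mathcal L=\|f-g\|_{L^2(P)}^2$. As in (2),

$$G_m(f)=\frac14\iint\operatorname{sign}(f(x)-f(x'))\,(g(x)-g(x'))\,dP\,dP,$$

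so $g$ maximizes $G_m$. Wherever $f(x)-f(x')$ and $g(x)-g(x')$ have different signs,

$$|g(x)-g(x')|\le|f(x)-g(x)|+|f(x')-g(x')|.$$

Lemma 1, with $\mathcal F$ the class of all measurable functions, now gives

$$\mathcal E(f)\le G_m(g)-G_m(f)\le\|f-g\|_{L^1(P)}\le\|f-g\|_{L^2(P)}.\qquad∎$$

## Appendix B: Detailed Proof of the Lower Bounds

### B.1 Proof of Lemma 3

**Construction.** Let $h=\min\{m,\lfloor1/\delta\rfloor\}$ and $\alpha=\sigma h$. Then $w/3\le h\le w$ and $0<\alpha\le1$. Define

$$(v_i,z_i)=\begin{cases}(1,\ 0),&i\le h,\\ \big(0,\ (-1)^{i+1}\min\{\alpha B^{i-h-2},1\}\big),&h<i\le m,\end{cases}$$

and extend both vectors antisymmetrically. Then $\|v\|_2^2=2h\le2w$. Fix a sign and drop it from the notation. Since $t_{k+1-i}=t_i$, we have $S_{k-j}=S_j$, so it suffices to consider $j\le m$.

**Positivity.** For $j\le h$, we have $S_j\ge\sigma j$. After index $h$, the increments alternate between *gains* $B|z_i|$ and *losses* $-|z_i|$.

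If the first increment is a loss, its size is $\alpha/B<\alpha\le S_h$. Every later loss follows a gain, and the net change over the pair is $B|z_i|-|z_{i+1}|\ge0$. This net change equals $B-1$ when $|z_i|=1$. Hence every $S_j$ is positive, and at each gain $j$,

$$S_j\ge|z_j|+(B-1)\,\#\{\text{gains }i<j:\ |z_i|=1\}.\tag{8}$$

**Size.** Put $\Sigma=\sum_{j\le m}S_j$ and $\xi=\alpha B^{k/2}$. We claim that

$$\Sigma\gtrsim w\ln^2(1+\sqrt\xi).\tag{9}$$

If $m\le4h$, then $\xi\lesssim\alpha$ by (3). So $\Sigma\ge\alpha h/2\gtrsim w\xi$, which implies (9).

Suppose $m>4h$. The interval $(m-2h,m]$ contains $h$ gains. By (3), each of them has

$$|z_j|\ge\min\{\alpha B^{m-3h-1},1\}\gtrsim\min\{\xi,1\}.$$

Thus (8) gives $\Sigma\gtrsim w\min\{\xi,1\}$, which proves (9) when $\xi\le1$.

When $\xi>1$, let $\ell$ be the number of indices $j\in(h,m]$ with $|z_j|=1$. They form a final segment of $(h,m]$ and include at least $\lfloor\ell/2\rfloor$ gains. So (8) gives $\Sigma\ge\delta\binom{\lfloor\ell/2\rfloor}2$. Combining this with $\Sigma\gtrsim w\ge1$ and $\delta w\le1$, we obtain

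$$\Sigma\gtrsim w+\delta\ell^2\ge w(1+\delta^2\ell^2).$$

By the definition of $\ell$, we have $\alpha B^{m-\ell-h-2}\le1$. This also holds if $m-\ell=h$, because $\alpha\le1$. Hence

$$\ln\xi\le(\ell+h+3)\ln B\le B(\delta\ell+4),$$

and (9) follows.

**Conclusion.** We use $\ln(1+ax)\ge a\ln(1+x)$ for $0\le a\le1$ and $x\ge0$. There are three cases.

- If $\sigma=M^{-1/2}$, then $\alpha\ge w/(3\sqrt M)$, and (9) gives $\Sigma\gtrsim k^2\Lambda(M)$.
- If $\sigma=\delta$ and $w=k$, then $\xi\ge\alpha\ge\delta k/3$. Since $\alpha\le1$, (9) gives $\Sigma\gtrsim k\alpha\gtrsim\delta k^2$.
- If $\sigma=\delta$ and $w=1/\delta$, then $\alpha\ge1/3$, and (9) gives $\Sigma\gtrsim w(k\ln B)^2\ge\delta k^2$. ∎

### B.2 Two Auxiliary Facts

All problems below are supported on the first coordinate axis, which we identify with $\mathbb R$.

**Lemma 4.** Suppose that every $P_i$ has support exactly $\{-1,1\}$. Let $f^*$ be $x$ or $-x$, and suppose that $\mathrm{AUC}_j(f^*)>1/2$ for all $j$. Then the problem is a threshold model with ranking function $f^*$.

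*Proof.* For $1\le j<k$, let $F_j=\Pr(y\le j\mid f^*=1)$ and $F_j'=\Pr(y\le j\mid f^*=-1)$. Both sequences are strictly increasing in $(0,1)$, and $F_j<F_j'$ by (1) and (2).

Let $\varphi$ be the piecewise linear function through $(0,0)$, the points $(F_j,F'_j)$, and $(1,1)$. It is an increasing bijection of $[0,1]$ with $\varphi(p)>p$ on $(0,1)$. Let $\Psi$ increase linearly from $1/2$ to $\varphi(1/2)$ on $[0,2]$, and extend it to $\mathbb R$ by $\Psi(b+2)=\varphi(\Psi(b))$.

Then $\Psi$ is continuous and strictly increasing. Its limits are fixed points of $\varphi$, so they are $0$ and $1$. Define $b_j$ by $\Psi(b_j-1)=F_j$. Then $\Psi(b_j+1)=F_j'$, as required. ∎

The second fact is Le Cam's two-point argument (Tsybakov 2009, Chapter 2). Consider two problems, indexed by $\pm$, in which $f^*=\pm x$ and $\mathcal E(-f^*)\ge\Delta$. On the support, a linear function ranks like $x$, like $-x$, or like a constant. The constant has regret at least $\Delta/2$ in each problem. So the two regrets of any linear function sum to at least $\Delta$. On a common two-point support, the same is true of every function. Therefore

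$$\max_\pm\mathbb E_\pm\,\mathcal E(\hat f)\ge\frac\Delta2(1-\mathrm{TV}),\tag{10}$$

where TV is the total variation distance between the two laws of the data.

By Pinsker's inequality, $\mathrm{TV}\le1/2$ if the Kullback–Leibler (KL) divergence is at most $1/2$. For laws on $\{-1,1\}$ with means $a,a'\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, and hence at most $\frac43(a-a')^2$. Below we put $\kappa=1/20$.

### B.3 Proof of Theorem 2

First let $B>1$, and apply Lemma 3 with $M=nw$. Problem $\pm$ has priors proportional to $t^\pm$. Its class $i$ is the law on $\{-1,1\}$ with mean $-\kappa(z_i\pm\sigma v_i)$. The priors are symmetric and the means are antisymmetric, so both marginals are uniform.

On $\{-1,1\}$, the form $\langle\mu,\nu\rangle_x$ is one quarter of the difference of the means. Thus $A_i(x)=-\kappa(z_i\pm\sigma v_i)/4$. With $f^*=\pm x$, this gives

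$$A_i(-f^*)-A_i(f^*)=\frac\kappa2(\sigma v_i\pm z_i).$$

By (4), $\mathrm{AUC}_j(f^*)-\mathrm{AUC}_j(-f^*)=\frac\kappa2\omega_jS_j^\pm>0$. So both problems are threshold models by Lemma 4, and

$$\mathcal E(-f^*)\gtrsim k^{-2}\sum_jS_j^\pm\gtrsim\min\{\delta,\Lambda(nw)\}.$$

The unlabeled data have the same law in both problems. The KL divergence of the labeled data is at most

$$\frac{16}3\kappa^2n\sigma^2\|v\|_2^2\le\frac{32}3\kappa^2<\frac12 .$$

Now (10) gives the second term of the bound. This term is zero when $B=1$.

For the first term, repeat the construction with equal priors, $z=0$, $\sigma=(nk)^{-1/2}$, and the antisymmetric vector $v$ with $v_i=1$ for $i\le m$. Then $S_j^\pm=\sigma(j\wedge(k-j))>0$, so $\mathcal E(-f^*)\gtrsim\sigma$. Also $n\sigma^2\|v\|_2^2\le1$, so (10) applies again. The larger of the two lower bounds is at least half their sum. ∎

### B.4 Proof of Theorem 3

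We may assume $B>1$. Apply Lemma 3 with $M=n_u$, and let the priors $\theta^\pm$ be proportional to $t^\pm$. The two problems will have the same class distributions.

**Separating the priors.** Let $o$ be the fraction of classes that are odd. The odd classes outnumber the even ones by $0,1,2,1$ when $k\equiv0,1,2,3\pmod4$, respectively. So $o\in[\frac12,\frac23]$ for $k\ge3$. Let $q^\pm$ be the total mass of the odd classes under $\theta^\pm$. Then

$$q^+-q^-=\frac{o(1-o)(B^2-1)}{(Bo+1-o)(o+B(1-o))}\ge\frac{2\delta}9 .$$

Define

$$\psi_i=\frac{2\kappa\sigma}{q^+-q^-}\Big(\mathbf 1\{\text{class }i\text{ is odd}\}-\frac{q^++q^-}2\Big).$$

Then $\sum_i\theta_i^\pm\psi_i=\pm\kappa\sigma$. Since $\sigma\le\delta$, we also have $|\psi_i|\le9\kappa$.

**The class distributions.** Write the points $-3,-1,1,3$ as $x=2r+s$ with $r,s\in\{-1,1\}$. Relative to the uniform distribution on these points, let $P_i$ have density

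$$1+\kappa v_i\,r-(2\kappa v_i+\kappa^2z_i)\,s+\psi_i\,rs .$$

This is positive because $12\kappa+\kappa^2<1$. By antisymmetry of $v$ and $z$, the marginal in problem $\pm$ has density $1\pm\kappa\sigma\,rs$.

**The optimal rankings.** On these four points,

$$\operatorname{sign}(x-x')=\frac{r-r'}2+\frac{s-s'+(rs)r'-r(r's')}4 .$$

Take $x\sim P_i$ and draw $x'$ independently from the marginal. Then

$$2A_i(x)=\frac{\kappa v_i}2+\frac{-2\kappa v_i-\kappa^2z_i\mp\kappa^2\sigma v_i}4=-\frac{\kappa^2}4(z_i\pm\sigma v_i).$$

With $f^*=\pm x$, we get $A_i(-f^*)-A_i(f^*)=\frac{\kappa^2}4(\sigma v_i\pm z_i)$. By (4) and Lemma 3, $\mathrm{AUC}_j(f^*)>1/2$ for all $j$, and

$$\mathcal E(-f^*)\gtrsim\min\{\delta,\Lambda(n_u)\}.$$

Linear functions rank like $f^*$, $-f^*$ or a constant, so Assumption 1 holds.

**Indistinguishability.** The labeled data have the same law in both problems. The two marginals differ only in the law of $rs$, whose mean is $\pm\kappa\sigma$. So the KL divergence is at most $\frac{16}3\kappa^2\sigma^2n_u<\frac12$, and (10) finishes the proof. ∎

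### B.5 Proof of Theorem 5

**Lower bound.** Let $0<\epsilon<1/k$. On $\{-1,1\}$, take

$$\big(P_i(x=1)\big)_{i=1}^k=(\epsilon,\ 1-\epsilon,\ \dots,\ 1-\epsilon,\ 2\epsilon),\qquad\theta\propto(1,\epsilon^2,\dots,\epsilon^2,\epsilon^3).$$

For every $j$,

$$P_-^j(x=1)\le\epsilon+k\epsilon^2<2\epsilon\le P_+^j(x=1).$$

So by Lemma 4, this is a threshold model with $f^*=x$. As $\epsilon\to0$, $\mathrm{AUC}_j(x)$ tends to $1$ for $j\le k-2$ and to $1/2$ for $j=k-1$. Hence $\mathcal E(-x)\to(k-2)/(k-1)$.

Reversing the order of the classes gives a threshold model with $f^*=-x$, the same marginal and the same gap. Only $P_1$ and $P_k$ change, so $\mathrm{TV}\le2n\epsilon$. Apply (10) and let $\epsilon\to0$.

**Upper bound.** Let $\tau=\min\{n,n_u\}^{-1/4}$, $D=A_k(x)-A_1(x)$ and $\hat D=\hat A_k(x)-\hat A_1(x)$. Return $\operatorname{sign}(\hat D)\,x$ if $|\hat D|>\tau$, and return the zero function otherwise. By the first claim of Lemma 2 and Markov's inequality, $|\hat D-D|\le\tau$ except with probability $O(\tau)$. We work on this event.

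We may take $f^*\in\{x,-x\}$, because if the zero function is optimal then so is $x$. By (1),

$$\mathrm{AUC}_1(f^*)-\frac12=\frac{-A_1(f^*)}{1-\theta_1},\qquad\mathrm{AUC}_{k-1}(f^*)-\frac12=\frac{A_k(f^*)}{1-\theta_k}.\tag{11}$$

Both quantities are nonnegative, so $A_1(f^*)\le0\le A_k(f^*)$.

If $|\hat D|>\tau$, then $D$ is nonzero and has the sign of $\hat D$, so the output is $f^*$.

Otherwise $|D|\le2\tau$, and both numerators in (11) are at most $2\tau$. One of $\theta_1,\theta_k$ is at most $1/2$. Therefore the zero function loses at most $4\tau$ in one subproblem, and at most $1/2$ in each of the other $k-2$. The expected regret is thus at most $\frac{k-2}{2(k-1)}+O(\tau)$, uniformly over all problems satisfying Assumption 1. ∎
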